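# REDRAW: Online Learning of Graph Indexes That Compete with the Best Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph index can be rewired to suit its queries, but the known regret guarantee compares the result with a graph chosen by local edge scores. We ask whether a learner can match the recall of the *best* graph of degree $M$. We present REDRAW, a polynomial-time online algorithm that serves queries by ordinary beam search and needs no labels. Its guarantees hold for every distance function and every query sequence.

With degree $O(ML/\varepsilon)$, REDRAW comes within $\varepsilon$ of the recall of every degree-$M$ graph whose searches stay among the query's $L$ nearest points. On stationary workloads it also competes with arbitrary degree-$M$ graphs, up to the recall they can lose when edges are added. We prove that both concessions are necessary. Even when a degree-$M$ graph has recall near one, degree $ML^{1-\delta}$ does not let any polynomial-time learner obtain constant recall, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the benchmark is unrestricted, no polylogarithmic degree increase suffices, even against ten-hop greedy search.

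## 1 Introduction

Graph indexes such as HNSW [2] and DiskANN [3] answer a nearest-neighbor query by exploring a sparse graph on the corpus. Each node can afford few edges, and the right ones depend on the queries.

Li, Koudas and Mittal [1] treat this choice as an online learning problem. Their algorithm, REWEAVE, scores edges from query feedback and keeps the $M$ highest-scoring edges at each node. Under assumptions on reward means, margins and coverage, they bound its regret against the graph that ranks edges by fixed reference scores. They point out that this graph need not maximize recall.

The stronger benchmark is the graph that answers the workload best. It is hard to compete with because it does not decompose by node. An edge may be useless until several others are present, and each rewiring changes which queries reach which nodes.

Our approach avoids estimating the value of an edge. After each search, REDRAW asks which absent edges *would have changed that search*. It raises their weights and redraws the out-lists it has just used. Over time, no sparse set of additional edges can change many searches. The index then behaves as though it already contained the best graph, without ever identifying that graph.

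Our contributions are:

- **A simulation theorem for beam search** (Theorem 1). It gives regret bounds against the best degree-$M$ graph, including a graph that changes as the workload drifts (Theorem 2).
- **A smaller overhead against navigable graphs** (Theorem 3). Here a logarithmic degree increase suffices, and the learner takes at most twice the benchmark's number of hops.
- **Matching hardness** (Theorem 4). The degree overhead in Theorem 2 is linear in the search length, and this exponent is optimal. In particular, no efficient degree-preserving method has vanishing regret against the best graph unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

To our knowledge, these are the first polynomial-time guarantees relative to the recall of the best bounded-degree graph on an arbitrary workload.

## 2 Background and Problem Formulation

### 2.1 HNSW and beam search

The corpus $X$ has $n$ points. A graph is a set of directed edges on $X$, and its *degree* is its maximum out-degree. A query $q$ orders $X$ by distance, with ties broken by ID. We write $v\prec w$ when $v$ is closer, and $N_k(q)$ for the $k$ closest points. The query also has an entry node $s(q)$, which may be fixed or supplied by frozen upper layers.

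Search has a width $W\ge k$ and a cap $H\ge1$. Initially only $s(q)$ is *examined*. At each step, let $u$ be the closest examined node that has not been expanded. The search stops if there is no such node, if $H$ nodes have been expanded, or if at least $W$ expanded nodes are closer than $u$. Otherwise it *expands* $u$ by examining all its out-neighbors. The answer $A$ consists of the $k$ closest examined nodes, or all of them if there are fewer.

Without the cap, this is HNSW's layer-0 search with $ef=W$. The case $W=k=1$ is greedy search.

The *trace* $\tau(G,q)=(u_1,\dots,u_h;A)$ lists the expanded nodes in order, together with the answer. Its *size* $\ell$ is the number of distinct nodes in it, so $\ell\le H+k$. A *reward* $\rho(G,q)\in[0,1]$ is any function of the query and the trace. The main example is
$$\mathrm{Recall}_k(G,q)=|A\cap N_k(q)|/k .$$

### 2.2 Online setting and feedback budget

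The sequence $q_1,\dots,q_T$ is arbitrary, but independent of the learner's coins. The learner fixes a graph $G_t$ of degree at most $K$ before $q_t$ arrives and serves $q_t$ on it.

It then computes the distances from $q_t$ to a uniformly random set $P_t$ of $\beta n$ *probes*, where $1/n\le\beta\le1$. It receives no other feedback. Taking $\beta=1$ costs as much as one brute-force label, while $\beta=1/n$ costs one distance computation.

### 2.3 Benchmarks and learning objectives

A *benchmark* is a sequence $G_1^*,\dots,G_T^*$ of graphs of degree at most $M$. It may be chosen with knowledge of all the queries. Let $S$ be the number of edge insertions needed to produce it from the empty graph. For a fixed graph, $S\le nM$.

We measure a benchmark in two ways.

**Local recall.** For $L\ge k$, let $\mathrm{Loc}_L(G,q)$ be the fraction of $N_k(q)$ reachable from $s(q)$ by a path whose nodes after the first all lie in $N_L(q)$. This is an upper bound on the recall of *any* search of $G$ that expands only the entry and points of $N_L(q)$. It suits layer 0, where the upper layers are meant to deliver an entry near the query.

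**Reward and fragility.** For a query distribution $\mathcal D$, put
$$R(G)=\mathbb E_{q\sim\mathcal D}\,\rho(G,q),\qquad
\varphi_K(G)=R(G)-\min_{\deg G'\le K}R(G\cup G').$$
An added edge can divert a search. The *fragility* $\varphi_K(G)$ is the most that one fixed set of additions can lower the workload average. Guarantees derived from navigability survive additions, so they are also lower bounds on $R(G)-\varphi_K(G)$.

## 3 The REDRAW Algorithm

Fix a query and its trace $\tau=(u_1,\dots,u_h;A)$. An edge $(u_i,w)$ *violates* $\tau$ if at least one of the following holds.

- **(V1) It preempts an expansion.** For some $j>i$, we have $w\prec u_j$ and $w\notin\{u_1,\dots,u_{j-1}\}$.
- **(V2) It prevents stopping.** We have $h<H$, the node $w$ was not expanded, and fewer than $W$ expanded nodes are closer than $w$.
- **(V3) It improves the answer.** We have $w\notin A$, and either $|A|<k$ or $w$ is closer than some node of $A$.

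Edges out of unexpanded nodes never violate $\tau$. Let $V_\tau(u)$ be the set of $w$ for which $(u,w)$ violates $\tau$. Membership can be tested from the trace and the distance from $q$ to $w$.

Each node $u$ keeps a distribution $\mu_u$ on $X$ and $K<n$ *slots*. Each slot holds one out-neighbor. Repeated neighbors and self-loops are harmless.

> **Algorithm 1: REDRAW.** Put $\alpha=\beta/(K+\beta)$. Initially every $\mu_u$ is uniform, and each slot of $u$ is drawn independently from $\mu_u$. For each query $q_t$:
>
> **Step 1: Search.** Serve $q_t$ on the current graph and record the trace $\tau$.
>
> **Step 2: Probe.** Draw $P_t$. For each expanded node $u$, let $C_u=P_t\cap V_\tau(u)$.
>
> **Step 3: Reweight.** For each expanded node $u$, set
> $$\mu_u(w)\leftarrow(1-\alpha)\,\frac{\mu_u(w)\,(1+\mathbf 1[w\in C_u])}{1+\mu_u(C_u)}+\frac{\alpha}{n}\qquad(w\in X).$$
>
> **Step 4: Redraw.** Refill all slots of each expanded node $u$ independently from the new $\mu_u$.

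We store $\mu_u$ as a constant plus a scaled sparse vector, with partial sums in a balanced tree. Steps 2–4 then use $\beta n$ distance computations and $O((H+k)(K+\beta n)\log n)$ arithmetic operations.

Training stores one number for each pair that has ever been doubled, which can reach $n^2$ numbers. This state is discarded when the graph is frozen.

## 4 Theoretical Analysis

Appendices A and B contain the proofs for this section. Write $\ell_t$ for the size of the learner's trace on $q_t$.

### 4.1 Simulating an Unknown Graph

**Theorem 1 (Simulation).** *For every query sequence and every benchmark, there are random edge sets $F_t\subseteq G_t^*$ such that*
$$\tau(G_t,q_t)=\tau\big(G_t\cup(G_t^*\setminus F_t),\,q_t\big)\quad\text{for all }t$$
*and*
$$\mathbb E\sum_{t\le T}|F_t|\;\le\;\frac{5M}{K}\sum_{t\le T}\mathbb E\,\ell_t+\frac{5S\ln n}{\beta}.$$

Whenever $F_t$ is empty, merging the whole benchmark into the index would change neither the expansions nor the answer. The algorithm does not use the reward, so one run serves all rewards and all benchmarks.

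### 4.2 The Main Guarantee and Its Implications

**Theorem 2 (Regret against the best graph).** *Let $K\ge5M(H+k)/\varepsilon$.*

*(a) Take $W=L$ and $H=L+1$, so that $K=O(ML/\varepsilon)$ suffices. For every query sequence and every benchmark,*
$$\sum_{t\le T}\mathrm{Loc}_L(G_t^*,q_t)-\mathbb E\sum_{t\le T}\mathrm{Recall}_k(G_t,q_t)\;\le\;\varepsilon T+\frac{5S\ln n}{\beta}.$$

*(b) Take any $W$, $H$ and reward, and draw the queries independently from $\mathcal D$. Freeze the graph $\widehat G=G_t$ at a uniformly random $t\le T$. For every graph $G^*$ of degree at most $M$,*
$$\mathbb E\,R(\widehat G)\;\ge\;R(G^*)-\varphi_K(G^*)-\varepsilon-\frac{5|G^*|\ln n}{\beta T}.$$

Part (a) covers drift without a detector or a known change budget. Each edge that the benchmark inserts costs the learner $O(\beta^{-1}\log n)$ in regret.

Part (b) produces one ordinary index after $O(\beta^{-1}\varepsilon^{-1}|G^*|\log n)$ queries. If a skewed workload needs only a few benchmark edges, learning is correspondingly faster.

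### 4.3 Navigable Benchmarks

Call $G^*$ *$H$-navigable for $q$* if greedy search finds the nearest neighbor of $q$ with at most $H$ expansions, from every entry and on every supergraph of $G^*$. For example, an $\alpha$-navigable graph with $\alpha>1$ has this property for all $q\in X$, with $H$ logarithmic in the aspect ratio [14].

**Theorem 3 (Navigable benchmarks).** *Let $0<\varepsilon<1$ and $10M<n$. Suppose a degree-$M$ graph $G^*$ is $H$-navigable for every $q_t$. A variant of REDRAW with degree*
$$10M+\lceil2M\ln(6H/\varepsilon)\rceil$$
*and uncapped greedy search has the following guarantees in expectation:*

- *It makes at most $2HT+10|G^*|\beta^{-1}\ln n$ expansions.*
- *It misses the nearest neighbor on at most $\varepsilon T+12|G^*|\beta^{-1}\ln n$ queries.*

## 5 The Cost of Polynomial Time

With unlimited computation, neither extra degree nor a fragility term is needed. Exponential weights [26] over all degree-$M$ graphs, with $\beta=1$, has regret $O(\sqrt{TnM\log n})$ against the best fixed graph. We show that efficient learners need both.

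Set $k=1$. An *instance* consists of $n$ points in Euclidean space, one fixed entry, a number $M$, and a polynomial-time sampler for $\mathcal D$. Call it *$(\lambda,\delta)$-unsearchable* if every graph of degree at most $\lambda M$ has expected recall at most $\delta$, for every width and every cap up to $n^{1/5}$.

**Theorem 4 (Hardness).** *Fix $\delta\in(0,1)$.*

*(a) There are arbitrarily large constants $L$ for which the following cases are NP-hard to distinguish in dimension $2L+1$:*

- *Some degree-$M$ graph has $\mathbb E\,\mathrm{Loc}_L\ge1-\delta$.*
- *The instance is $(L^{1-\delta},\delta)$-unsearchable.*

*(b) For every constant $C>0$, the following cases are NP-hard to distinguish:*

- *Greedy search with cap $10$ has expected recall at least $1-\delta$ on some degree-$M$ graph.*
- *The instance is $(\ln^Cn,\delta)$-unsearchable.*

**Corollary 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon=1/2$ and $\delta>0$. No polynomial-time learner achieves either guarantee of Theorem 2 with degree $O(MH^{1-\delta})$. None achieves part (b) without the fragility term using degree $M\operatorname{polylog}n$, even for $H=10$.*

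*Both statements hold even if the learner receives exact labels, trains on any polynomial number of queries, and searches with any width and up to $n^{1/5}$ expansions.*

At constant accuracy, the degree overhead needed by an efficient learner is therefore $H^{1\pm o(1)}$, in the sense that exponent one suffices and no smaller exponent does. The proofs are in Appendix C.

The main difficulty is that the learner may use any edge. It can skip the intended paths, or use irrelevant nodes as extra storage for edges. Our construction rules out both advantages.

## 6 Related Work

Query-aware graphs have been built by reinforcement learning [18], pruning [19], projection [20] and local repair [21]. REWEAVE [1] introduced the online formulation studied here. It keeps the degree cap and competes with a score-defined graph. We compete with the best graph and show that the cap must then be relaxed. Reachability among a query's nearest points, which defines our local recall, also underlies the query-hardness measures of [21, 22].

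The closest instance-optimal results approximate the sparsest navigable graph within a factor $O(\log n)$, which is optimal [10, 11, 12]. That objective separates into one set-cover problem per node and does not involve a workload. Almost navigable graphs have linear size, but greedy search on them can fail on nearly all queries [13]. The lower bounds of [15, 16] exhibit data sets with no good graph, whereas Theorem 4 concerns finding a good graph that exists. Karbasi, Ioannidis and Massoulié [17] prove NP-hardness of an exact shortcut-design problem under nonuniform demand. They also give upper bounds in terms of entropy and a doubling constant.

Our learner combines known tools. Doubling the weights of violated constraints is due to Clarkson [4]. Lemma A.2 adapts the sampling lemma of Gärtner and Welzl [5] to a separate distribution at each node, and our terminology follows violator spaces [6]. Mixing with the uniform distribution is the fixed-share rule [7]. A random set that no smaller set often improves upon also appears in stable committee lotteries [23]. The new step is to recognize this structure in complete beam-search traces and to turn it into a recall guarantee.

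The hardness proof starts from the projection games of [8, 9]. Encoding labels as edges goes back to network-design reductions such as [24], and testing agreement among several provers goes back to Feige [25].

## 7 Conclusion

A graph index can learn to match the best degree-$M$ graph for its workload, under either benchmark of §2.3, without labels or geometric assumptions. The price is a degree overhead linear in the search length, and no efficient learner can lower that exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not shown that the factor $1/\varepsilon$ is optimal. Our hard instances have $M$ polynomial in $n$, and we have not evaluated REDRAW experimentally. Reducing its training memory to a small candidate pool per node also remains open.

## Appendix A: Traces, Sampling, and Regret

### A.1 Which graphs produce a given trace

**Lemma A.1.** *Let $\tau=(u_1,\dots,u_h;A)$ be the trace of $q$ on some graph. A graph $G$ has trace $\tau$ on $q$ if and only if:*

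*(i) no edge of $G$ violates $\tau$; and*

*(ii) each $u_j$ with $j\ge2$ has an in-edge from $\{u_1,\dots,u_{j-1}\}$, and each node of $A\setminus\{u_1\}$ has an in-edge from $\{u_1,\dots,u_h\}$.*

*Proof.* Suppose $G$ has trace $\tau$. Condition (ii) holds because a node must be examined before it is expanded or returned. If $(u_i,w)\in G$, then $w$ has been examined once $u_i$ is expanded. Thus (V1) would contradict the choice of $u_j$, (V2) the decision to stop, and (V3) the choice of $A$.

Conversely, assume (i) and (ii). The search first expands $u_1=s(q)$. Suppose it has expanded $u_1,\dots,u_{j-1}$, where $j\le h$. By (ii), $u_j$ has been examined. Since no edge satisfies (V1), $u_j$ is the closest unexpanded examined node. The stopping test now depends only on $u_1,\dots,u_j$, and it did not fire in the run that produced $\tau$. Hence $u_j$ is expanded.

After $u_h$ the search stops, either because $h=H$ or because no edge satisfies (V2). By (ii), all of $A$ has been examined. No examined node meets the condition in (V3). For out-neighbors of expanded nodes this follows from (i), and for $u_1$ it follows from the run that produced $\tau$. The answer is therefore $A$. ∎

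### A.2 A sampling lemma

**Lemma A.2.** *Fix $q$. Let $G$ consist of any fixed edges together with $K$ slots per node. Suppose the slots are independent and those of $u$ have law $\mu_u$. If $\tau=\tau(G,q)$ has size $\ell$, then*
$$\mathbb E\sum_u\mu_u(V_\tau(u))\le\frac{2\,\mathbb E\,\ell}{K}.$$

*Proof.* Call a slot *essential* if emptying it changes the trace. For each trace node other than $u_1$, choose one slot or fixed edge through which it was first examined. Emptying an unchosen slot preserves (i) and (ii). So at most $\ell$ slots are essential.

Fix a slot $\sigma$ at node $u$. Form $G'$ by replacing its content with an independent draw $w\sim\mu_u$. Then $G'$ has the same law as $G$.

Suppose $\sigma$ is not essential in $G$ and $w\in V_\tau(u)$. Emptying $\sigma$ in $G'$ gives trace $\tau$. By (i), $G'$ itself has a different trace. Thus $\sigma$ is essential in $G'$, and
$$\Pr[\sigma\text{ essential}]\ge\mathbb E\big[\mathbf 1[\sigma\text{ not essential}]\,\mu_u(V_\tau(u))\big]\ge\mathbb E\,\mu_u(V_\tau(u))-\Pr[\sigma\text{ essential}].$$
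Rearrange and sum over all $nK$ slots. ∎

Let $\mathcal F_t$ record the traces and probe sets of the first $t$ queries. The distributions $\mu_{t,u}$ in force when $q_t$ arrives are determined by $\mathcal F_{t-1}$.

**Lemma A.3.** *Given $\mathcal F_{t-1}$, the slots of $G_t$ are independent, and those of $u$ have law $\mu_{t,u}$.*

*Proof.* This holds for $t=1$. Assume it for $t$. By Lemma A.1, the event $\tau(G_t,q_t)=\tau$ depends only on slots at the nodes expanded in $\tau$. Conditioning on this event and on the independent set $P_t$ leaves the joint law of all other slots unchanged. Their distributions are not updated. The slots at expanded nodes are replaced by independent draws from the updated distributions. ∎

### A.3 Proof of Theorem 1

Let $\tau_t=\tau(G_t,q_t)$, and let $F_t$ be the set of edges of $G_t^*$ that violate $\tau_t$. Lemma A.1 gives the equality of traces.

Put $C_{t,u}=P_t\cap V_{\tau_t}(u)$. We have $-\ln(1-\alpha)=\ln(1+\beta/K)\le\beta/K$. So an update at $u$ changes $\ln\mu_u(w)$ by at least
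$$\ln2\cdot\mathbf 1[w\in C_{t,u}]-\mu_{t,u}(C_{t,u})-\beta/K .$$
Also $1\ge\mu_u(w)\ge\alpha/n\ge n^{-3}$ at all times. Telescoping over any time interval $I$ gives
$$\ln2\sum_{t\in I}\mathbf 1[w\in C_{t,u}]\le3\ln n+\sum_{t\in I:\ u\text{ expanded}}\big(\mu_{t,u}(C_{t,u})+\beta/K\big).\tag{1}$$

Apply (1) to each edge $(u,w)$ and each maximal interval during which it belongs to the benchmark. There are $S$ such pairs, and at most $M$ of them are active at any one node and time. Summing,
$$\ln2\sum_t\big|\{(u,w)\in F_t:w\in P_t\}\big|\le3S\ln n+M\sum_t\Big(\sum_u\mu_{t,u}(C_{t,u})+\frac{\beta\ell_t}{K}\Big).$$

Given $\mathcal F_{t-1}$ and $\tau_t$, each point lies in $P_t$ with probability $\beta$. The left side therefore has expectation $\beta\ln2\,\mathbb E\sum_t|F_t|$. By Lemmas A.2 and A.3,
$$\mathbb E\sum_u\mu_{t,u}(C_{t,u})\le2\beta\,\mathbb E\,\ell_t/K.$$
Divide by $\beta\ln2$ and use $3/\ln2<5$. ∎

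### A.4 Proof of Theorem 2

Theorem 1 and the choice of $K$ give
$$\sum_t\Pr\big[\tau(G_t,q_t)\ne\tau(G_t\cup G_t^*,q_t)\big]\le\varepsilon T+5S\beta^{-1}\ln n.\tag{2}$$

For (a), it suffices to show that, with $W=L$ and $H=L+1$,
$$\mathrm{Recall}_k(G,q)\ge\mathrm{Loc}_L(G^*,q)\quad\text{whenever }G\supseteq G^*.\tag{3}$$

Suppose the search has so far expanded only the entry and points of $N_L(q)$, and some examined point of $N_L(q)$ is unexpanded. Then the next candidate lies in $N_L(q)$. Fewer than $L$ nodes are closer than it, and at most $L$ nodes have been expanded, so it is expanded too.

The search therefore examines every node reachable from the entry through $N_L(q)$. Every examined point of $N_k(q)$ is returned. This proves (3).

For (b), apply (2) with $G_t^*=G^*$ and average over the query sequence. Since $G_t$ is independent of $q_t$, we have $\mathbb E\rho(G_t,q_t)=\mathbb ER(G_t)$ and
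$$\mathbb E\rho(G_t\cup G^*,q_t)=\mathbb ER(G_t\cup G^*)\ge R(G^*)-\varphi_K(G^*).$$
Sum over $t$ and divide by $T$. ∎

## Appendix B: Navigable Benchmarks

We prove Theorem 3. Run REDRAW with $K=10M$. Give each node a second bank of $K'=\lceil2M\ln(6H/\varepsilon)\rceil$ slots, drawn from an initially uniform distribution $\nu_u$.

After a search ends at $u$, double the $\nu_u$-weight of every probe closer than $u$ and renormalize. Then redraw both banks at all expanded nodes.

The proof of Lemma A.3 applies to both banks. Conditioning on the second bank makes its edges the fixed edges of Lemma A.2. Hence Theorem 1 still holds, with $S=|G^*|$.

### B.1 Expansions

An uncapped greedy trace has $u_1\succ\dots\succ u_h$ and $\ell=h$. Let $y_1\succ\dots\succ y_m$ be the expanded nodes that have no out-edge in $F_t$. Then $m\ge h-|F_t|$.

Suppose $y_j=u_i$ with $j<m$. By (V1), no $G^*$-neighbor of $y_j$ is closer than $u_{i+1}$. So none is closer than $y_{j+1}$.

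Add the edges $(y_j,y_{j+1})$ to $G^*$. Greedy search from $y_1$ on this supergraph expands $y_1,\dots,y_m$, so $m\le H$. Thus $\ell_t\le H+|F_t|$. Since $5M/K=1/2$, Theorem 1 gives
$$\mathbb E\sum_t\ell_t\le2HT+10S\beta^{-1}\ln n.\tag{4}$$

### B.2 Failures

Let $f$ be the number of failed queries. If query $t$ ends at $u$, put $z_t=\nu_{t,u}(\{w:w\prec u\})$. On a success, $z_t=0$. On a failure, $G^*$ has an edge from $u$ to a closer point, and this edge is doubled with probability $\beta$.

Telescoping $\ln\nu_u(w)$ for each edge of $G^*$, as in (1), gives
$$\ln2\cdot\mathbb Ef\le S\beta^{-1}\ln n+M\sum_t\mathbb Ez_t .$$
Queries with $z_t\le1/(2M)$ contribute at most $\mathbb Ef/2$ to the last term.

For the other queries, condition on $\mathcal F_{t-1}$. Consider a node $u$ whose closer points have $\nu_{t,u}$-mass $z>1/(2M)$. Whether $u$ is expanded is independent of its own slots. The search ends there only if all $K'$ second-bank slots miss those points, which has probability at most $e^{-K'z}$. Since $K'\ge2M$,
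$$Mze^{-K'z}\le\tfrac12e^{-K'/(2M)}\le\frac{\varepsilon}{12H}.$$

Summing over nodes and queries and using (4), we obtain
$$\big(\ln2-\tfrac12\big)\,\mathbb Ef\le\varepsilon T/6+2S\beta^{-1}\ln n.$$
The claim follows because $\ln2-\frac12>\frac16$. ∎

## Appendix C: Hardness

### C.1 Projection games

A *projection game* has left vertices $U$, right vertices $Y$, alphabets $\Sigma_U$ and $\Sigma_Y$, and a distribution on edges $e=(x,y)$. Each edge carries a possibly partial map $\pi_e:\Sigma_U\to\Sigma_Y$. The *value* is the maximum, over labelings $a^*$ and $b^*$, of $\Pr_e[\pi_e(a^*(x))=b^*(y)]$. Let $Q=|\Sigma_U|+|\Sigma_Y|$.

We use two published results.

- **Minzer–Zheng [8, Theorem 1.3].** For all $\theta,\theta'>0$ there are arbitrarily large constants $Q$ for which it is NP-hard to distinguish value at least $1-\theta$ from value at most $Q^{-(1-\theta')}$.
- **Dinur–Steurer [9, Corollary 1.4].** For every $c>0$, given a game of size $N$ with alphabets of size at most $N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$.

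We may assume each left vertex has probability at most $2/|U|$. To arrange this, split $x$ into $\lceil|U|\Pr[x]\rceil$ copies and send each of its edges to a uniformly random copy. This at most doubles $|U|$. It preserves the value because, given the right labels, all copies have the same best label.

From now on, $N$ bounds the size of the game, $|U|$ and $Q$. All $o(1)$ terms refer to $N\to\infty$.

### C.2 Realizing the queries

Number the points $1,\dots,n$. For $\Lambda\subseteq X$, the *$\Lambda$-order* lists $\Lambda$ first, by decreasing number, and then the other points, by increasing number.

**Lemma C.1.** *There are $n$ points in $\mathbb R^{2L+1}$ such that every $\Lambda$-order with $1\le|\Lambda|\le L$ is the Euclidean distance order of some query. The points and the query are computable in time polynomial in $n$ and $L$.*

*Proof.* Put $\omega=4n^{2L}$ and $\mathbf x_i=\omega^i(1,i,\dots,i^{2L})$. Let $\mathbf c$ be the coefficient vector of the polynomial $\prod_{j\in\Lambda}(z-j)^2-\frac12$.

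The integer $\langle\mathbf x_i,\mathbf c\rangle$ equals $-\omega^i/2$ for $i\in\Lambda$. Otherwise it lies in $[\omega^i/2,\ \omega^{i+1}/4]$. These integers increase strictly along the $\Lambda$-order.

Let $\Delta=\max_i\|\mathbf x_i\|^2$ and $q=-\Delta\mathbf c$. Then
$$\|\mathbf x_i-q\|^2=\|\mathbf x_i\|^2+2\Delta\langle\mathbf x_i,\mathbf c\rangle+\|q\|^2,$$
which gives the same order. ∎

### C.3 The construction

Fix a constant $r\ge2$, and put $D=2r+1$ and $L=DQ+2$. Choose a prime $p\in[N^{30},2N^{30}]$ and an injection $j:U\times\Sigma_U\to\mathbb F_p$.

**Points.** The corpus consists of layers $J_0,O_1,J_1,\dots,O_D,J_D$, numbered in this order. Each layer is a copy of $\mathbb F_p^2$. *Stage $i$* is $O_i\cup J_i$. The entry is $s=(0,0)\in J_0$, and
$$n=(2D+1)p^2,\qquad M=|U|\,p.$$

For $v=(v',v'')\in J_{i-1}$, $x\in U$, $a\in\Sigma_U$ and $c\in\mathbb F_p$, define
$$o_i(v,x,a,c)=\big(c,\ j(x,a)c^2+v'c+v''\big)\in O_i .$$
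The *bundle* $B_i(v,x,a)$ consists of these $p$ points as $c$ varies. Bundles with different indices share at most two points.

**Queries.** A query is generated as follows.

1. Draw $y$ from the right marginal of the game. Draw $D$ independent edges $e_i=(x_i,y)$ conditioned on $y$, with maps $\pi_i$.
2. Draw a uniform target $v^\star\in J_D$. For each $b\in\Sigma_Y$, set $v_{b,0}=s$ and $v_{b,D}=v^\star$.
3. For each $b$ and each $1\le i<D$, draw $v_{b,i}\in J_i$ uniformly and independently. For $1\le i\le D$, let $c_{b,i}$ be the first coordinate of $v_{b,i}$.
4. Whenever $\pi_i(a)=b$, define the *option* $w_{i,a}=o_i(v_{b,i-1},x_i,a,c_{b,i})$.

*Route $b$* consists of the nodes $v_{b,i}$ and the options $w_{i,a}$ with $\pi_i(a)=b$. Let $\Lambda$ be the union of all routes, so $|\Lambda|\le L$. The query realizes the $\Lambda$-order, and its nearest neighbor is $v^\star$.

### C.4 Completeness

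**Lemma C.2.** *If the game has value at least $1-\theta$, then some graph $G^*$ of degree at most $M$ has $\mathbb E\,\mathrm{Loc}_L\ge1-D\theta$. Greedy search on $G^*$ with cap $2D$ has expected recall at least $1-D\theta-o(1)$.*

*Proof.* Let $a^*,b^*$ be an optimal labeling. Join each $v\in J_{i-1}$ to all of $\bigcup_xB_i(v,x,a^*(x))$. Join each node of $O_i$ to the $p$ nodes of $J_i$ with the same first coordinate.

With probability at least $1-D\theta$, the labeling satisfies $e_1,\dots,e_D$. In that case put $b=b^*(y)$. The steps
$$v_{b,i-1}\to w_{i,a^*(x_i)}\to v_{b,i}\qquad(i=1,\dots,D)$$
form a path from $s$ to $v^\star$ inside $\Lambda\subseteq N_L(q)$. This proves the first claim.

Each step of this path moves closer to the query. Greedy search follows it unless some path node has a second out-neighbor in $\Lambda$. There are two ways this can happen.

First, an option $w_{i,a}$ with $a\ne a^*(x_i)$ may be an out-neighbor of $v_{b,i-1}$. Given the game edges and the route nodes in $J_{i-1}$, this option is uniform on its bundle. That bundle differs from the $|U|$ bundles joined to $v_{b,i-1}$. So the probability is at most $2|U|/p$.

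Second, for $i<D$ and $b'\ne b$, the node $v_{b',i}$ may have first coordinate $c_{b,i}$. This has probability $1/p$.

The union bound over both cases is $DQ(2|U|+1)/p=o(1)$. ∎

### C.5 Soundness

**Lemma C.3.** *Suppose the game has value at most $\eta$, and let $1\le\lambda\le N$. Put $\gamma=4(2D+1)\lambda$ and $\xi=(\gamma\eta)^{1/4}$. For any graph $G$ of degree at most $K=\lambda M$, any width, and any cap $H\le n^{1/5}$, the expected recall is at most*
$$r\xi+\gamma\xi^{r-1}+o(1).$$

*Proof.* We show that $G$ can store few labels on average, and that a successful search needs stored labels that agree.

**Step 1: Few points are stored.** Call an out-list *heavy* for a bundle $B$ if it contains at least $3\sqrt K$ points of $B$. A point of $B$ is *stored for $B$* if it belongs to some out-list that is heavy for $B$. This definition depends only on $G$.

Suppose an out-list $\mathcal O$ is heavy for bundles $B_1,\dots,B_m$. Their pairwise intersections have size at most two, so
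$$K\ge\sum_{i\le m}|\mathcal O\cap B_i|-m(m-1).$$
For $m=\lceil\sqrt K\rceil$, the right side would exceed $2K$. Hence $\mathcal O$ is heavy for fewer than $\sqrt K$ bundles. The same inequality then bounds the sum of its heavy intersections by $2K$.

There are therefore at most $2nK$ pairs consisting of a bundle and a point stored for it. Define the label lists
$$\Gamma_i(v,c,x)=\{a:\ o_i(v,x,a,c)\text{ is stored for }B_i(v,x,a)\}.$$
For uniform $v$ and $c$, and $x$ drawn from the left marginal,
$$\mathbb E|\Gamma_i(v,c,x)|\le\frac{2}{|U|p^3}\cdot2nK=\gamma.\tag{5}$$

**Step 2: Removing adaptivity.** Let $Z(\Lambda')$ be the set of nodes examined when $G$ is searched from $s$ under the $\Lambda'$-order. Suppose $\Lambda''\subseteq\Lambda'$ and $\Omega\supseteq\Lambda'\setminus\Lambda''$. Then
$$Z(\Lambda')\cap\Omega\ne\emptyset\quad\Longrightarrow\quad Z(\Lambda'')\cap\Omega\ne\emptyset.\tag{6}$$
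Indeed, the two orders agree outside $\Omega$, and the search compares only examined nodes. If the second search avoids $\Omega$, the two searches coincide.

Define the following sets.

- $\Omega_{b,i}$ consists of the nodes of route $b$ in stages $i,\dots,D$.
- $\Lambda^0$ consists of $s$ and the nodes of all routes in stages before $D$.
- For $i<D$, the set $\Lambda_{b,i}$ consists of $s$, the nodes of route $b$ in stages before $i$, and the nodes of the other routes in stages before $D$.

Suppose the search finds $v^\star$. Apply (6) to $\Lambda^0\subseteq\Lambda$ with $\Omega=\bigcup_b\Omega_{b,D}$. It shows that $Z(\Lambda^0)$ meets $\Omega_{b,D}$ for some $b$. For this $b$, apply (6) to $\Lambda_{b,i}\subseteq\Lambda^0$ with $\Omega=\Omega_{b,i}$. We obtain
$$Z(\Lambda_{b,i})\cap\Omega_{b,i}\ne\emptyset\qquad\text{for every }i\in\{2,4,\dots,2r\}.\tag{7}$$

**Step 3: Only stored options are found.** Now fix any $b$ and any even $i\le2r$. Condition on the game edges and on all the variables $v_{b',i'}$ except $v_{b,i},\dots,v_{b,D-1}$ and $v^\star$. This fixes $Z=Z(\Lambda_{b,i})$. The excepted variables remain independent and uniform.

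Every node of $\Omega_{b,i}$ other than a stage-$i$ option is uniform in its layer. This is immediate for the nodes $v_{b,i'}$. For an option in stage $i'>i$, the first coordinate is $c_{b,i'}$. Its second coordinate contains the independent uniform second coordinate of $v_{b,i'-1}$ as a summand.

We have $K\le N^2p$ and $H=O(p^{2/5})$. So each such node lies in $Z$ with probability at most
$$(1+HK)/p^2=O(N^2p^{-3/5})=O(N^{-16}).$$

A stage-$i$ option of route $b$ is uniform on a bundle $B$ that is fixed by the conditioning. Any point of $Z\cap B$ that is not stored for $B$ comes from one of at most $H$ out-lists that are not heavy for $B$. The option is therefore in $Z$ but not stored with probability at most
$$3H\sqrt K/p=O(Np^{-1/10})=O(N^{-2}).$$

Over all $b$ and $i$, there are $O(N)$ events of each kind. Combining with (7), success implies the following except with probability $o(1)$:
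$$\text{there is a }b\text{ with }\ b\in\pi_i\big(\Gamma_i(v_{b,i-1},c_{b,i},x_i)\big)\ \text{ for all even }i\le2r.\tag{8}$$

**Step 4: Stored labels rarely agree.** Let
$$f_i(y,b)=\Pr\big[b\in\pi_e(\Gamma_i(v,c,x))\big],$$
where $e=(x,y)$ is a random edge at $y$ and $v,c$ are uniform. For fixed $y$ and $b$, the $r$ conditions in (8) involve disjoint sets of independent variables. So, given $y$, event (8) has probability at most
$$\sum_b\ \prod_{i\text{ even}}f_i(y,b).$$

Fix an even $i$. Label each $y$ by a maximizer $b(y)$ of $f_i(y,\cdot)$. Draw one pair $(v,c)$, and label each $x$ by a uniform element of $\Gamma=\Gamma_i(v,c,x)$, or arbitrarily if this list is empty.

For a random edge $e=(x,y)$, let $I$ indicate that $b(y)\in\pi_e(\Gamma)$. Our labeling has expected value at least $\mathbb E[I/|\Gamma|]$, with $0/0=0$. This is at most $\eta$. By Cauchy–Schwarz and (5),
$$\mathbb E_y\max_bf_i(y,b)=\mathbb EI\le\sqrt{\mathbb E[I/|\Gamma|]\cdot\mathbb E|\Gamma|}\le\xi^2 .$$

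By Markov's inequality, outside a set of $y$ of probability $r\xi$ we have $f_i(y,b)\le\xi$ for all $b$ and all even $i$. Also $\mathbb E_y\sum_bf_2(y,b)\le\gamma$ by (5). Event (8) thus has probability at most $r\xi+\gamma\xi^{r-1}$. ∎

### C.6 Completion of Theorem 4 and Corollary 5

**Theorem 4(a).** Take $r=\lceil16/\delta\rceil+1$. Use the Minzer–Zheng games with $\theta=\delta/D$ and $\eta=Q^{-(1-\delta/4)}$. Lemma C.2 gives the first case.

For the second case, let $\lambda=L^{1-\delta}$. Since $D$ depends only on $\delta$, we have $\gamma\le Q^{1-\delta/2}$ for large $Q$, and hence $\xi\le Q^{-\delta/16}$. Lemma C.3 bounds the recall by
$$rQ^{-\delta/16}+Q^{-\delta/2}+o(1).$$
This is below $\delta$ for large $Q$ and $N$.

**Theorem 4(b).** Take $r=2$, so that $2D=10$. Use the Dinur–Steurer games with $c=6C$. Lemma C.2 gives recall $1-o(1)$ in the first case.

For the second case, let $\lambda=\ln^Cn$. Then $\gamma=O(\log^CN)$ and $\xi=O(\log^{-5C/4}N)$. Lemma C.3 bounds the recall by $2\xi+\gamma\xi+o(1)=o(1)$. ∎

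**Corollary 5.** Apply Theorem 4 with parameter $\min\{\delta/2,1/8\}$, taking $L$ large enough to absorb the constant in $O(\cdot)$. Run the supposed learner on polynomially many sampled queries.

In the first case of Theorem 4(a), use $W=L$ and $H=L+1$. The benchmark of Theorem 2(a) averages at least $7/8$. By (3), the benchmark $R(G^*)-\varphi_K(G^*)$ of Theorem 2(b) is also at least $7/8$. In the first case of Theorem 4(b), we have $R(G^*)\ge7/8$ with $W=1$ and $H=10$. Each supposed guarantee therefore gives expected recall at least $3/8-o(1)$.

In the unsearchable case, every graph the learner can hold has expected recall at most $1/8$ on a fresh query. Repeating the experiment and measuring recall distinguishes the two cases in randomized polynomial time. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
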